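# Symmetric Equilibrium in Product Design under Linear Demand: Three Firms Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear demand model of Rodrigues (2026), single-product firms with a common quadratic design cost choose attributes and then prices. That paper derives a symmetric stationary design and leaves its global optimality to simulation. We study pure strategies in the same game, which has no demand shocks and takes prices from the linear first-order conditions. With three or more firms there is exactly one symmetric equilibrium, for all parameter values and any number of attributes. With two firms there is none once design is cheap enough, and we find sharp thresholds. The symmetric equilibrium is the only equilibrium when there is one attribute and at least three firms, or when the number of firms exceeds a fixed power of a utility-to-cost ratio. Some triopolies, however, have a second equilibrium with horizontal differentiation.

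**JEL**: C72, D43, L13, L15.

**Keywords**: linear demand, product design, price competition, equilibrium existence, uniqueness, product differentiation.

## 1 Introduction

Suppose that several identical firms each design one good and then compete in prices. A firm that copies its rivals offers what the consumer values, but faces close substitutes. A firm that departs from them may soften price competition, at the expense of a less attractive or costlier good. Can all firms settle on one design, and must they?

Rodrigues (2026) poses this problem in a model where attributes determine both the intercepts and the slopes of linear demand. His main oligopoly result, Proposition 6 of that paper, asserts a unique symmetric equilibrium. As he notes, his argument establishes stationarity only. The evidence that no firm gains from a large deviation, and that no other equilibrium exists, is numerical. The difficulty is that profit is not concave in a firm's own design.

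We settle the existence of a symmetric equilibrium in this game and give conditions that exclude all other equilibria. Throughout, firms share one cost matrix and strategies are pure. If design is too costly, no firm designs anything. Otherwise there is exactly one non-zero symmetric stationary profile (Proposition 1), and the following holds.

- **Existence.** With at least three firms, this profile is a strict equilibrium for all utilities, saliences and costs, and any number of attributes (Proposition 2). This is our main result.
- **Duopoly.** With two firms, the assertion of Rodrigues is false. The profile is always an equilibrium when its squared intensity is at most $u_1\approx6.78$, and never when it exceeds $u_2\approx9.48$. Both thresholds are sharp, and every duopoly crosses the second as costs are scaled down (Proposition 3).
- **Orientation.** The weight that the design rule places on competitive salience exceeds its monopoly value, but it falls with each additional firm beyond the second (Proposition 4). Rodrigues suggests that it rises.
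- **Uniqueness.** With at least three firms, no equilibrium has designs that differ only in intensity (Proposition 5). With sufficiently many firms, no asymmetric equilibrium exists. The number required depends on a utility-to-cost ratio, but not on the number of attributes (Proposition 6).
- **Horizontal differentiation.** Three firms with identical costs can differentiate horizontally in equilibrium (Proposition 7).

Section 2 discusses earlier work and Section 3 describes the game. Section 4 treats symmetric designs and Section 5 asymmetric ones. Section 6 gives a numerical example and Section 7 concludes. Lemmas are proved in the Appendix.

## 2 Literature Review

The description of goods by their characteristics goes back to Lancaster (1966). Pellegrino (2025) combines it with linear demand, and Ushchev and Zenou (2018) study price competition on a given network of varieties.

Three recent papers make characteristics endogenous in this setting. Voelkening (2026) considers a Cournot duopoly. Miyashita (2026) characterises the equilibria of an oligopoly in which unit-length characteristics and outputs are chosen simultaneously. Rodrigues (2026) lets firms choose both orientation and intensity before prices, so that a change in design also moves the rivals' prices. The Cournot results do not apply to this game.

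We take from Rodrigues the model, the symmetric first-order conditions, the form of the orientation rule and the necessary condition for positive intensity. He treats intensity at a given orientation and orientation at a given intensity. We solve the two conditions jointly, and then consider all deviations and asymmetric profiles.

The force behind our duopoly result is the familiar incentive to relax price competition through quality differences (Shaked and Sutton, 1982; Choi and Shin, 1992). Barigozzi and Ma (2018) study it with several qualities and heterogeneous consumers. Häckner (2000) shows, for a different question, that conclusions under linear demand can change between two firms and three. The last step of our proof for many firms is a monotonicity argument in the spirit of Rosen (1965), although the game is not concave.

## 3 Theoretical Framework

### 3.1 Setup

The game is that of Rodrigues (2026, Section 5.2). Each of $N\ge2$ firms chooses a design $s_n\in\mathbb R^K$ at cost $\frac12s_n'Cs_n$, where $C$ is symmetric positive definite. Let $S$ have rows $s_n'$. Let $b\neq0$ be the vector of attribute utilities and $\Gamma$ the positive diagonal matrix of saliences. Demand is
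$$q=M^{-1}(\delta-p),\qquad \delta=Sb,\qquad M=I+S\Gamma S'.$$
We have set the price sensitivity to $\phi=-1$. For any other $\phi<0$, replace $b$ by $b/\sqrt{|\phi|}$.

Let $\Omega$ be the diagonal part of $M^{-1}$. Second-stage prices and quantities are
$$p=(\Omega+M^{-1})^{-1}M^{-1}\delta,\qquad q=\Omega p.\tag{1}$$
As in Rodrigues, these formulas are used at every profile. Section 4.2 comments on corner solutions. Firm $n$ has revenue $R_n=p_nq_n$ and profit $\pi_n=R_n-\frac12s_n'Cs_n$.

An *equilibrium* is a pure Nash equilibrium in designs. A profile is *stationary* if $Cs_n=\nabla_nR_n$ for all $n$. Replacing $s_n$ by $-s_n$ reverses the signs of $p_n$ and $q_n$ and changes no profit. We therefore identify these two designs and choose signs so that $q\ge0$. Uniqueness and strictness are meant under this convention.

The substitution $(s_n,b,C)\mapsto(\Gamma^{1/2}s_n,\ \Gamma^{-1/2}b,\ \Gamma^{-1/2}C\Gamma^{-1/2})$ reduces any market to one with $\Gamma=I$ and preserves $b'C^{-1}b$. The arguments in Sections 4 and 5 use this normalisation, except in Section 5.3.

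### 3.2 Prices and Marginal Revenue in Attribute Space

Define
$$A=\Gamma^{-1}+\sum_js_js_j',\qquad A_n=A-s_ns_n',\qquad \ell_n=s_n'A^{-1}s_n,\qquad h_n=s_n'A_n^{-1}s_n,$$
$$\theta_n=\frac1{2+h_n},\qquad B=\Gamma^{-1}+\sum_j\theta_js_js_j',\qquad B_n=B-\theta_ns_ns_n',\qquad \lambda=B^{-1}\Gamma^{-1}b.$$

**Lemma 1.** *We have $\Omega_{nn}=1-\ell_n=1/(1+h_n)$ and $\lambda=b-\Gamma S'q$. Moreover,*
$$p_n=(1+h_n)q_n,\qquad q_n=\theta_ns_n'\lambda=\frac{s_n'B_n^{-1}\Gamma^{-1}b}{2+h_n+s_n'B_n^{-1}s_n}.$$

Thus $\lambda$ is the marginal utility of attributes at the bundle consumed. By continuity, a firm that moves from the zero design to a small design $s$ earns
$$\tfrac14(s'\lambda)^2-\tfrac12s'Cs+o(\|s\|^2).\tag{2}$$

To describe marginal revenue, put
$$g_n=(1-\theta_n)(1-\theta_ns_n'B^{-1}s_n)=\frac{1+h_n}{2+h_n+s_n'B_n^{-1}s_n},$$
$$e_{nj}=(1-\theta_n)(1-\theta_j)(s_n'B^{-1}s_j)(s_n'A^{-1}s_j),\qquad \tau_n=\sum_{j\ne n}e_{nj}\,p_jA^{-1}s_j.$$
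Since $B_n\preceq A_n$, we have $0<g_n\le\frac12$.

**Lemma 2.** *At every profile,*
$$\nabla_nR_n=2q_n\big[g_n\lambda-\theta_np_nB^{-1}s_n+(1-2g_n)p_nA^{-1}s_n-2\tau_n\big],\tag{3}$$
$$s_n'\nabla_nR_n=2q_n\big[(4g_n-1)q_n-2s_n'\tau_n\big].\tag{4}$$

## 4 Symmetric Product Design under Single-Product Firm Pricing

### 4.1 The Symmetric Candidate

Let all rivals of a firm choose $td$, where $t>0$ and $\|d\|=1$. Write
$$u=t^2,\qquad a=1+(N-1)u,\qquad \beta=b'd.$$
For $x\ge0$, define the positive polynomials
$$E(x)=2a-u+2x,\qquad J(x)=(1+a)(a+x)-au,$$
$$\Delta(x)=(1+3a)x+2a(1+a-u),\qquad Q(x)=(a+x)\Delta(x)^2/a.$$

**Lemma 3.** *Let $z\perp d$ and $\zeta=\sqrt{1+\|z\|^2}$. The design $yd+z$ earns revenue $\mathcal R(y/\zeta,\,b'z/\zeta)$, where*
$$\mathcal R(y,w)=\frac{[\beta yE(y^2)+wJ(y^2)]^2}{Q(y^2)}.$$
*Also, $J^2\le Q/4$ on $[0,\infty)$. At $(y,w)=(t,0)$,*
$$\mathcal R=\frac{a\beta^2u}{(a+u)(1+a)^2},\qquad \partial_y\mathcal R=F\beta^2t,\qquad \partial_w\mathcal R=H\beta t,$$
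*where, with $P=a(1+a)(2a+u)-2(a-1)u(a+u)$,*
$$F=\frac{2aP}{(a+u)^2(1+a)^3(2a+u)},\qquad H=\frac{2aJ(u)}{(a+u)(1+a)^2(2a+u)}.$$

The functions $F$ and $H$ are the $F_N$ and $K_N$ of Rodrigues. By Lemma 3, the symmetric profile $td$ is stationary if and only if
$$Cd=F\beta^2d+H\beta(b-\beta d).\tag{5}$$

The quantity $\Lambda=2-F/H^2$ governs much of what follows.

**Lemma 4.** *(i) For $u>0$ we have $F<H$, because*
$$2-(1+a)\frac FH=\frac{au(3a+1+2u)}{(a+u)J(u)}>0.\tag{6}$$
*(ii) As $u$ runs over $[0,\infty)$, $H$ decreases strictly from $\frac12$ to $0$, and $\Lambda$ increases strictly from $0$.*

*(iii) At any fixed value of $H\in(0,\frac12)$, $\Lambda$ is strictly decreasing in $N\geq2$, and $\Lambda\le\frac72(N-1)^{-2}$.*

**Proposition 1.** *Let $N\ge2$. If $b'C^{-1}b\le2$, the only equilibrium is $S=0$. If $b'C^{-1}b>2$, then $S=0$ is not an equilibrium, and there is exactly one non-zero symmetric stationary profile. Its design $s^*$ is proportional to $(C+\mu_N\Gamma)^{-1}b$, where $\mu_N>0$ is determined by (7) below.*

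*Proof.* Since $p=\delta-Mq$,
$$\sum_n\pi_n=\sum_n\big[q_nb's_n-q_n^2-\tfrac12s_n'Cs_n\big]-\|S'q\|^2.$$
Let $b'C^{-1}b\le2$ and $S\ne0$. Each bracket is at most $\frac14(b's_n)^2-\frac12s_n'Cs_n\le0$, so total profit is negative if $S'q\ne0$. If $S'q=0$, total profit is $-\|q\|^2$ less the design costs, and is again negative. The zero design earns zero, so $S=0$ is the only equilibrium.

Now let $b'C^{-1}b>2$. By (2), a small multiple of $C^{-1}b$ is a profitable deviation from $S=0$. For $\mu\ge0$, put
$$v_\mu=(C+\mu I)^{-1}b,\qquad f_1(\mu)=b'v_\mu,\qquad f_2(\mu)=v_\mu'Cv_\mu.$$
Diagonalising $C$ shows that $f_1$ and $f_2$ decrease strictly to zero, that $f_1(0)=f_2(0)$, and that $f_2<f_1$ for $\mu>0$.

Suppose (5) holds. Then $\beta\ne0$, and $\beta>0$ by the sign convention. With $\mu=(H-F)\beta^2>0$, equation (5) gives $d=H\beta v_\mu$ and $d'Cd=F\beta^2$. Hence
$$f_1(\mu)=1/H(u),\qquad f_2(\mu)=2-\Lambda(u).\tag{7}$$
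Conversely, suppose (7) holds and let $d=v_\mu/\|v_\mu\|$. The first equation gives $d=H\beta v_\mu$, that is, $(C+\mu I)d=H\beta b$. Multiplying by $d'$ and using the second equation gives $\mu=(H-F)\beta^2$. So (5) holds.

It remains to solve (7). Let $f_1(\bar\mu)=2$. By Lemma 4(ii), the first equation requires $\mu\le\bar\mu$ and defines a continuous decreasing function $u(\mu)$ with $u(\bar\mu)=0$. Therefore
$$\chi_N(\mu)=f_2(\mu)-2+\Lambda(u(\mu))$$
is strictly decreasing on $[0,\bar\mu]$. We have $\chi_N(0)=(H-F)/H^2>0$ and $\chi_N(\bar\mu)=f_2(\bar\mu)-2<0$. So $\chi_N$ has exactly one zero. $\square$

From now on we assume $b'C^{-1}b>2$, and we call the profile of Proposition 1 the *candidate*. Its squared intensity is $u=s^{*\prime}\Gamma s^*$. At the candidate $F=d'Cd/\beta^2>0$, and each firm earns
$$\pi^*=\mathcal R(t,0)-\tfrac12F\beta^2u=\frac{a\beta^2u^2}{(a+u)^2(1+a)^2}\left[1+\frac{2(a-1)(a+u)}{(1+a)(2a+u)}\right]>0.\tag{8}$$

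### 4.2 Three or More Firms

**Proposition 2.** *Let $N\ge3$ and $b'C^{-1}b>2$. Then $s^*$ is the unique best response to rivals who all choose $s^*$. Together with Proposition 1, this shows that every market with at least three firms has exactly one symmetric equilibrium.*

*Proof.* We bound profit by a function of two variables and then eliminate one of them.

*Step 1: a lower bound on cost.* Put $\varphi=F/H$ and $c=H^2/(2F)$. Since $F>0$ and $\Lambda>0$, we have $c>\frac14$. For $s=yd+z$ with $z\perp d$, the Cauchy–Schwarz inequality and (5) give
$$\tfrac12s'Cs\ge\frac{(s'Cd)^2}{2\,d'Cd}=c\,(\varphi\beta y+b'z)^2.\tag{9}$$
Define
$$\Psi(y,w)=\mathcal R(y,w)-c(\varphi\beta y+w)^2.$$
By Lemma 3 and (9), the profit from $s$ is at most
$$\Psi(y/\zeta,\,b'z/\zeta)-c\,(1-\zeta^{-2})(\varphi\beta y+b'z)^2.\tag{10}$$
Lemma 3 also shows that $\Psi(t,0)=\pi^*$ and $\nabla\Psi(t,0)=0$.

*Step 2: reduction to a cubic.* Put $x=y^2$, $\nu=\varphi\beta y+w$ and $L=E-\varphi J$. Then
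$$\Psi=\frac{(\beta yL+\nu J)^2}{Q}-c\nu^2.$$
This is strictly concave in $\nu$, because $J^2/Q\le\frac14<c$. Its maximum over $\nu$ is
$$V(x)=\frac{\beta^2xL(x)^2}{Q(x)-J(x)^2/c}.$$
Step 1 gives $V(u)=\pi^*$ and $V'(u)=0$. The numerator of $\pi^*-V$ has degree at most three, so
$$\pi^*(Q-J^2/c)-\beta^2xL^2=(x-u)^2(k_1x+k_0)$$
for some constants $k_0,k_1$. Setting $x=0$ shows that $k_0>0$. Comparing leading coefficients gives
$$k_1=\pi^*(1+3a)^2/a-\beta^2\big(2-(1+a)\varphi\big)^2.$$
By (6), (8) and $J(u)=a(1+a)+u$, the inequality $k_1\ge0$ is equivalent to
$$\left[1+\frac{2(a-1)(a+u)}{(1+a)(2a+u)}\right]\left[1+\frac u{a(1+a)}\right]^2\ \ge\ \left[1+\frac{2u}{3a+1}\right]^2.\tag{11}$$

If (11) holds, then $V(x)<\pi^*$ for all $x\ge0$ other than $u$. Hence $\Psi\le\pi^*$, with equality only at $\pm(t,0)$. At these points $\nu\ne0$, so (10) can equal $\pi^*$ only if $\zeta=1$. Thus, for any $N\geq2$, (11) implies that $s^*$ is the unique best response.

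*Step 3: three firms.* If $N\ge3$, then $2u\le a-1$, so the right side of (11) is at most $16a^2/(3a+1)^2$. The left side is at least $2a/(1+a)$. Finally,
$$\frac{2a}{1+a}-\frac{16a^2}{(3a+1)^2}=\frac{2a(a-1)^2}{(1+a)(3a+1)^2}\ge0.\qquad\square$$

**Remark (corner solutions).** Let $N\ge3$, and require prices and quantities to be non-negative. A firm that deviates from the candidate then earns at most $\pi^*$ in any pure price equilibrium of the resulting subgame.

To see this, note that demand now satisfies $q_j=\max\{s_j'\lambda-p_j,0\}$, with $\lambda=b-S'q$. We may assume that the deviator $n$ sells $q_n>0$.

If $s^{*\prime}\lambda>0$, every rival sells, since otherwise it could profit at a price in $(0,s^{*\prime}\lambda)$. Demand is then locally linear, prices satisfy (1), and Proposition 2 applies.

If $s^{*\prime}\lambda\le0$, no rival sells and $q_ny\ge\beta$. With $\nu=\varphi\beta y+b'z$, inequality (9) bounds the deviator's profit by
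$$q_ny(\beta-q_ny)-\varphi\beta q_ny+(q_n\nu-q_n^2-c\nu^2)<0.$$
We do not claim that every constrained subgame has a pure price equilibrium.

### 4.3 Duopoly

Let $N=2$. Then $a=1+u$ and $P=4+12u+9u^2-u^3$. Put $T=4+10u+7u^2$. Let $u_1\in(6.78,6.79)$ be the positive root of
$$128+768u+1848u^2+2236u^3+1372u^4+349u^5-8u^6-12u^7,\tag{12}$$
which is unique by Descartes' rule of signs. Let $u_2\in(9.48,9.49)$ be the point of equality in
$$(4+3u)\sqrt{(1+u)P}+4(1+u)\sqrt T\ \ge\ \sqrt{u^2(2+u)^3(2+3u)}.\tag{13}$$
The proof below shows that this point is unique.

**Proposition 3.** *Let $N=2$ and $b'C^{-1}b>2$, and let $u$ be the candidate's squared intensity.*

*(i) If $u\le u_1$, the candidate is an equilibrium.*

*(ii) If $u>u_2$, there is no symmetric equilibrium. If $K=1$, the candidate is an equilibrium exactly when $u\le u_2$.*

*(iii) For each $u\in(u_1,u_2]$, some two-attribute market with this value of $u$ has no symmetric equilibrium.*

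*(iv) For any $(b,\Gamma,C)$, the market with cost matrix $\epsilon C$ has no symmetric equilibrium when $\epsilon>0$ is small enough.*

*Proof.* (i) For $N=2$, inequality (11) reads
$$T(4+3u)^2(2+4u+u^2)^2-(1+u)^2(4+5u)^2(2+u)^3(2+3u)\ge0.$$
The left side is $u$ times (12). So (11) holds exactly when $u\le u_1$.

(ii) Consider the deviations $\sqrt x\,d$, which exhaust all deviations when $K=1$. Put $D_0=(1+2u)^2(2+u)^3(2+3u)$, so that $\pi^*=a\beta^2u^2T/D_0$ and $F=2aP/D_0$. The loss from deviating is $\pi^*+\frac12F\beta^2x-\mathcal R(\sqrt x,0)$. It has the sign of
$$(Px+u^2T)(a+x)\Delta(x)^2-D_0xE(x)^2=(x-u)^2(c_2x^2+c_1x+c_0),$$
where the factorisation follows from stationarity. The leading coefficient and the values at $x=0$ and $x=-a$ give
$$c_2=P(4+3u)^2,\qquad c_0=16a^3T,\qquad c_1=ac_2+c_0/a-u^2(2+u)^3(2+3u).$$
Both $c_0$ and $c_2$ are positive. The loss is therefore non-negative for all $x\ge0$ if and only if $c_1\ge-2\sqrt{c_0c_2}$, which is (13).

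Divide each term on the left of (13) by the right side, and square. The results are
$$\frac P{u^2}\cdot\frac{(4+3u)^2}{(2+u)^3}\cdot\frac{1+u}{2+3u}\qquad\text{and}\qquad\frac{16T}{u^2}\cdot\frac{1+u}{(2+u)^3}\cdot\frac{1+u}{2+3u}.$$
Every factor is positive and decreasing on the interval where $P>0$. Inequality (13) holds at $9.48$ and fails at $9.49$, so it holds exactly for $u\le u_2$.

(iii) Fix such a $u$. For $j>0$, take
$$b=\begin{pmatrix}1\\j\end{pmatrix},\qquad C=\begin{pmatrix}F&Hj\\Hj&1+H^2j^2/F\end{pmatrix}.$$
The matrix $C$ is positive definite, and $d=(1,0)'$ satisfies (5). Since (11) fails, $k_1<0$, and so $\Psi(y,w)>\pi^*$ for some $(y,w)$. Neither $\Psi$ nor $\pi^*$ depends on $j$. As $j\to\infty$, the profit from the design $(y,w/j)'$ tends to $\Psi(y,w)$, so this deviation is profitable for large $j$.

(iv) The orientation $d$ is parallel to $(\epsilon C+\mu I)^{-1}b$. Hence $\beta$ is at least $\|b\|$ divided by the condition number of $C$. It follows that $F(u)=\epsilon\,d'Cd/\beta^2\to0$ as $\epsilon\to0$. Since $F$ is bounded away from zero on $[0,u_2]$, eventually $u>u_2$. $\square$

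### 4.4 Orientation and the Number of Firms

The number $\mu_N$ is the weight on salience, relative to cost, in the orientation rule.

**Proposition 4.** *Let $b'C^{-1}b>2$, and let $\mu_1>0$ solve $f_2(\mu_1)=2$. A one-good monopolist chooses a design proportional to $(C+\mu_1\Gamma)^{-1}b$. Moreover,*
$$\mu_2>\mu_3>\mu_4>\cdots>\mu_1\qquad\text{and}\qquad\lim_{N\to\infty}\mu_N=\mu_1.$$

*Proof.* The monopolist maximises $(b's)^2/[4(1+\|s\|^2)]-\frac12s'Cs$, and the maximum is attained at some $s\ne0$. Its first-order condition is (5) with $H=1/[2(1+u)]$ and $F=2H^2<H$. The derivation of (7) then gives $f_2(\mu)=2$.

Lemma 4(iii) gives $\chi_{N+1}<\chi_N$ on $[0,\bar\mu)$, so $\mu_{N+1}<\mu_N$ for $N\geq2$. Lemma 4 also gives $0<2-f_2(\mu_N)\le\frac72(N-1)^{-2}$. Since $f_2$ is continuous and strictly decreasing, the remaining claims follow. $\square$

### 4.5 Discussion

A departure from the rivals' orientation has two effects in Lemma 3. It shifts the good's utility by $b'z$, and it acts like a reduction of the whole design by the factor $\zeta$. The first-order condition fixes $Cd$, and so limits how cheaply a firm can obtain either effect. This is why a problem in $K$ dimensions reduces to the single inequality (11). That inequality concerns deviations of very high intensity, and two identical rivals already make them unprofitable.

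Proposition 4 confirms that competitors place more weight on salience than a monopolist does. It differs from Rodrigues on two points. The monopoly weight is positive rather than zero, and the excess weight is largest in duopoly.

## 5 Asymmetric Product Design under Single-Product Firm Pricing

### 5.1 One-Attribute Case

Let $K=1$, and put
$$\sigma_n=\frac{\ell_n}{2-\ell_n},\qquad \Sigma_1=\sum_j\sigma_j,\qquad \Sigma_2=\sum_j\sigma_j^2.$$
Here $\sum_j\ell_j<1$. The definitions of Section 3.2 give $B/A=1-\Sigma_1$, $\ p_jA^{-1}s_j=\sigma_j\lambda$, and
$$\theta_n=\frac{1-\sigma_n}2,\qquad 2g_n=1+\sigma_n-\frac{\sigma_n(1-\sigma_n)}{1-\Sigma_1},\qquad e_{nj}=\frac{\sigma_n\sigma_j}{1-\Sigma_1}.\tag{14}$$
Substitution in (4) yields
$$\frac{\partial R_n}{\partial s_n}=\tfrac12\lambda^2s_n\Phi(\sigma_n),\qquad \Phi(\sigma)=(1-\sigma)^2(1+2\sigma)-\frac{2\sigma(1-\sigma)(1-2\sigma-\sigma^2+2\Sigma_2)}{1-\Sigma_1}.\tag{15}$$
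At a given profile, the polynomial $\Phi$ is the same for all firms.

**Proposition 5.** *Let $N\ge3$ and $K\geq 1$. Any equilibrium whose designs lie on one line through the origin is symmetric. In particular, if $K=1$, the symmetric equilibrium is the only equilibrium.*

*Proof.* Restricting deviations to the line, we may assume $K=1$. Call a firm *active* if $s_n\neq0$. By Proposition 1, some firm is active.

Every active firm has $\Phi(\sigma_n)=2C/\lambda^2$. Since $\Sigma_2\ge\sigma_n^2$, the term subtracted in (15) is positive, and so $2C/\lambda^2<1$. By (2), an inactive firm would then gain from a small design. Hence all firms are active.

Suppose that the largest and smallest of the $\sigma_n$ satisfy $\sigma_+>\sigma_-$. Put $x=\sigma_++\sigma_-\in(0,1)$ and $y=\sigma_+\sigma_-$. Let $\Sigma_1^\circ$ and $\Sigma_2^\circ$ be the sums over the other $N-2$ firms. Multiplying $\Phi(\sigma_-)-\Phi(\sigma_+)=0$ by $(1-\Sigma_1)/(\sigma_+-\sigma_-)$ gives
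$$0=(3x-2x^2+2y)(1-x-\Sigma_1^\circ)+2(1-x)^3-2y(5-2x)+4\Sigma_2^\circ(1-x).\tag{16}$$

The map $\ell\mapsto\ell/(2-\ell)$ is increasing and superadditive, and the other firms' $\ell_j$ sum to less than $1-\ell_+-\ell_-$. Since $\ell=2\sigma/(1+\sigma)$,
$$0<\Sigma_1^\circ\le\frac{1-x-3y}{1+3x+5y}\le\frac{1-x-3y}{1+3x}.$$
The right side of (16) is therefore at least
$$\frac{3x(3-2x)\,[x(1-x)+y]}{1+3x}+2(1-x)^3-2y(5-2x),\tag{17}$$
which is decreasing in $y$.

A third firm exists, so $\ell_++2\ell_-<1$, or equivalently $1-x>2\sigma_-+5y$. As $\sigma_-\ge y/x$, this gives $y<x(1-x)/(5x+2)$. At this upper bound, (17) equals
$$\frac{(1-x)^2(4+8x-x^2)}{(1+3x)(5x+2)}>0.$$
This contradicts (16). So all $\sigma_n$ coincide, and hence so do all designs. $\square$

### 5.2 Many Firms

Define the utility-to-cost ratio
$$\Xi=b'\Gamma^{-1}b\cdot\max_{s\ne0}\frac{s'\Gamma s}{s'Cs}.$$
It satisfies $\Xi\ge b'C^{-1}b>2$.

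**Proposition 6.** *There is an absolute constant $k$ with the following property. In any market with $b'C^{-1}b>2$ and $N\ge\Xi^{k}$, and any number of attributes, the candidate is the only equilibrium.*

*Proof.* Multiplying $b$ by a constant and $C$ by its square changes neither the equilibria nor $\Xi$. We may thus assume $\Gamma=I$, $C\succeq I$ and $\|b\|^2=\Xi$. In this proof, the constants implicit in $O(\cdot)$ and $\asymp$ are bounded by fixed powers of $\Xi$, and "$N$ large" means that $N$ exceeds such a power. Write $\|v\|_*^2=v'C^{-1}v\le\|v\|^2$.

Fix an equilibrium. By Propositions 1 and 2, it suffices to prove that it is symmetric.

*Step 1: basic bounds.* Every profit is non-negative, and total revenue is
$$(S'q)'(b-S'q)-\|q\|^2\le\Xi/4.$$
Hence $\sum_n\|s_n\|^2\le\Xi/2$, which gives $I\preceq B\preceq A\preceq(1+\Xi/2)I$ and $\|\lambda\|^2\le\Xi$. It follows that
$$h_n\asymp\|s_n\|^2,\qquad g_n\asymp1,\qquad g_n=\tfrac12+O(\|s_n\|^2),\qquad q_n\le p_n=O(\|s_n\|).$$
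For an active firm, non-negative profit means
$$\rho_n:=\frac{s_n'Cs_n}{2q_n^2}\le1+h_n,\tag{18}$$
so $p_n\asymp q_n\asymp\|s_n\|$.

Let $\eta=\max_n\|s_n\|^2$ and $\eta_0=\min_n\|s_n\|^2$, and note that $\eta_0=O(1/N)$. Since $\sum_j\|s_j\|^4=O(\eta)$, we have $\tau_n=O(\eta\|s_n\|^2)$. By (4) and $g_n\le\frac12$,
$$\rho_n=4g_n-1-2s_n'\tau_n/q_n\le1+O(\eta\|s_n\|^2).\tag{19}$$

For an active firm, put $w_n=p_ns_n$ and $r_n=2g_np_nq_n>0$. By (3), its first-order condition is
$$Cw_n=r_n(\lambda-\psi_n),\qquad \psi_n=\frac{\theta_nB^{-1}w_n-(1-2g_n)A^{-1}w_n+2\tau_n}{g_n}=O(\|s_n\|^2).\tag{20}$$
Together with (19), this gives
$$\tfrac12\|\lambda-\psi_n\|_*^2=\frac{\rho_n}{4g_n^2}=1-\varepsilon_n,\qquad \varepsilon_n=\frac{(1-2g_n)^2+2s_n'\tau_n/q_n}{4g_n^2}.\tag{21}$$

*Step 2: all designs are small and comparable.* Consider a firm with $\|s_n\|^2=\eta_0$. If it is active, then (18), (20) and (21) give $\|\lambda\|_*^2\le2+O(\eta_0)$. If it is inactive, (2) gives the same bound.

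For any active firm, Cauchy–Schwarz applied to $(2+h_n)q_n=s_n'\lambda$ now yields
$$(1+h_n/2)^2\le\rho_n\,(1+O(\eta_0)).$$
Combined with (18), this gives $h_n^2=O(\eta_0)$, so $\eta=O(N^{-1/2})$. Combined with (19) for the largest design, it gives $\eta=O(\eta^2+\eta_0)$. For $N$ large, therefore, $\eta=O(\eta_0)$. So all firms are active, and $\|s_n\|^2\asymp\eta=O(1/N)$ for all $n$.

*Step 3: comparison of two firms.* Fix firms $n$ and $i$. Convexity of $\frac12\|\cdot\|_*^2$, with (20) and (21), gives
$$w_n'(\psi_n-\psi_i)\le r_n(\varepsilon_n-\varepsilon_i).$$
Adding the same inequality with the firms interchanged,
$$(w_n-w_i)'(\psi_n-\psi_i)\le(r_n-r_i)(\varepsilon_n-\varepsilon_i).\tag{22}$$

Put $\omega=\|s_n-s_i\|/\sqrt\eta$. Say that a firm-indexed quantity $Z$ has *order* $\alpha$ if $Z_n,Z_i=O(\eta^\alpha)$ and $Z_n-Z_i=O(\eta^\alpha\omega)$. Orders add under multiplication. If a scalar $Z\asymp\eta^\alpha$ has order $\alpha$, then $1/Z$ has order $-\alpha$. Since $A$, $B$ and $\lambda$ are common to both firms, we obtain the following in turn.

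- The quantities $s$, $p$ and $q$ have order $\frac12$, while $\ell$, $\theta-\frac12$, $g-\frac12$, $w$ and $r$ have order 1.
- The vector $\tau$ has order 2. Indeed, extend its defining sum to all $j$. The result is $1-\theta_n$ times a common quadratic map of $s_n$, whose bilinear norm is $O(\sum_j\|s_j\|^4)=O(\eta)$. The added term has order 3.
- Consequently, $\varepsilon$ and $\psi-B^{-1}w$ have order 2.

Inequality (22) thus gives $(w_n-w_i)'B^{-1}(w_n-w_i)=O(\eta^3\omega^2)$, so $w_n-w_i=O(\eta^{3/2}\omega)$.

By Lemma 1, $\lambda'w_n=2p_n^2-\ell_np_n^2$, and $\ell p^2$ has order 2. Hence $p_n^2-p_i^2=O(\eta^{3/2}\omega)$ and $p_n-p_i=O(\eta\omega)$. Since $s=w/p$, we conclude that
$$\sqrt\eta\,\omega=\|s_n-s_i\|=O(\eta\omega).$$
For $N$ large, this forces $\omega=0$. $\square$

### 5.3 Horizontal Differentiation with Identical Costs

Proposition 5 does not extend to arbitrary profiles.

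**Proposition 7.** *There is a market with $N=3$, $K=2$, positive attribute utilities and a common positive definite cost matrix that has an asymmetric equilibrium as well as the symmetric one. In it, all firms sell, firms 1 and 2 share a design, and firm 3 has a different orientation, with more of attribute 1 and less of attribute 2.*

*Proof.* Take $\Gamma^{-1}=\operatorname{diag}(\epsilon,1)$ and $\Gamma^{-1}b=(3,\kappa)'$. The formulas for $p$, $q$ and $\nabla_nR_n$ in Section 3.2 depend on $(\Gamma,b)$ only through these two objects. They remain analytic at $\epsilon=0$ provided at least two designs have non-zero first coordinates. Identities valid for $\epsilon>0$ then extend to $\epsilon=0$ by continuity.

By the *limit configuration* we mean $\epsilon=\kappa=0$ and $C=\operatorname{diag}(\frac45,0)$, with all designs equal to $(1,0)'$.

*Step 1: near the limit configuration, stationarity implies equilibrium.* At the limit configuration, let one firm deviate to $(y,z)'$, and put $x=y^2/(1+z^2)$. By Lemma 1, its profit is
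$$\frac{9x(3+2x)^2}{2(2+x)(2+3x)^2}-\frac25y^2=\frac{11}{10}-\frac{(x-1)^2(36x^2+111x+88)}{10(2+x)(2+3x)^2}-\frac25xz^2.\tag{23}$$
The only maximisers are $\pm(1,0)'$, and the Hessian there is negative definite.

Now take markets with $\epsilon>0$ and $C$ positive definite, together with stationary profiles, that converge to the limit configuration. Let firm $n$ deviate to $s=(y,z)'$, and call its rivals $i$ and $j$. Whatever $s$ is,
$$h_j\le s_j'(\Gamma^{-1}+s_is_i')^{-1}s_j\to1,$$
and likewise for $h_i$. So eventually $\theta_i,\theta_j\in[\frac14,\frac12]$, and $B_n=\operatorname{diag}(\theta_i+\theta_j,1)+o(1)$ uniformly in $s$. Also $h_n\ge\|s\|^2/3$ eventually. Lemma 1 then gives, uniformly in $s\neq0$,
$$R_n\le O(1)\,y^2/\|s\|^2+o(1).$$

A design with profit at least 1 therefore has $y^2/\|s\|^2$ bounded away from zero. Its cost is then at least a constant times $\|s\|^2$, while its revenue is bounded. So all such designs lie in a fixed ball.

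On that ball, profit converges to (23) together with its first two derivatives. Eventually, then, the best responses lie, up to sign, in a fixed ball around $(1,0)'$ on which profit is strictly concave. The stationary design lies in this ball too, so it is the best response.

*Step 2: a family of profiles.* Fix a small $z<0$ and put $\zeta=\sqrt{1+z^2}$. For $\alpha$ near 1, let
$$s_1=s_2=(1,0)',\qquad s_3=(\alpha\zeta,z)',\qquad v=(\alpha z,\zeta)'.$$
Define $C$ by $Cs_1=\nabla_1R_1$ and $Cs_3=\nabla_3R_3$. We will choose $(\alpha,\kappa,\epsilon)$ so that $C$ is symmetric and positive definite. The profile is then stationary for the cost matrix $C$.

Put $X_n=s_1'\nabla_nR_n$ and $Y_n=v'\nabla_nR_n$. Since $\zeta s_3=\alpha s_1+zv$,
$$s_1'Cs_1=X_1,\qquad v'Cs_1=Y_1,\qquad s_1'Cv=\frac{\zeta X_3-\alpha X_1}z,\qquad v'Cv=\frac{\zeta Y_3-\alpha Y_1}z.\tag{24}$$

Change the units of good 3 by dividing $\delta_3$, and the third row and column of $M$, by $\zeta$. This multiplies $q_3$ by $\zeta$. It preserves all revenues and, by (26) in the Appendix, all $g_n$ and $e_{nj}$. The result is the one-attribute market with designs $(1,1,\alpha)$, with $\kappa z/\zeta$ added to $\delta_3$. At $\epsilon=0$, this market has
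$$\sigma_1=\frac1{3+2\alpha^2},\qquad \sigma_3=\frac{\alpha^2}{4+\alpha^2},$$
and (14) gives
$$2g_1+\theta_1-1=\frac{\alpha^2}{2+3\alpha^2}=2e_{13}.\tag{25}$$

*Step 3: the entries of $C$ at $\epsilon=0$.* Moving $s_3$ in the direction $v$ leaves $\alpha$ unchanged to first order, and changes $\kappa z/\zeta$ at the rate $\kappa/\zeta^2$. Applying $\partial R_n/\partial\delta_n=2g_nq_n$ from (26) in the new units gives
$$Y_3=2g_3q_3\kappa/\zeta.$$

For $Y_1$, note that $A(0,1)'=\zeta v$ and $A\lambda=\Gamma^{-1}b+S'p$. Hence
$$v'A^{-1}s_1=0,\qquad v'A^{-1}s_3=z/\zeta,\qquad v'\lambda=(\kappa+zp_3)/\zeta.$$
Let bars denote values at $\kappa=0$. The matrix $B$ does not depend on $\kappa$, and $\bar\lambda=3B^{-1}s_1$. Thus $v'B^{-1}s_1=z\bar p_3/(3\zeta)$. By the definition of $g_1$ and (25),
$$\theta_1\bar p_1/3=1-\theta_1-g_1=g_1-2e_{13}.$$
Formula (3) now gives
$$Y_1=\frac{2q_1}\zeta\left[g_1\kappa+\frac{z\theta_1}3(\bar p_1p_3-p_1\bar p_3)\right].$$
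In particular, $Y_1=Y_3=0$ when $\kappa=0$, for every $\alpha$.

At $\alpha=1$ we have $\sigma_1=\sigma_3=\frac15$ and $\theta_1=g_1=g_3=\frac25$. Lemma 1 gives
$$q_1=1-\frac{2\kappa z}{15\zeta},\qquad \zeta q_3=1+\frac{4\kappa z}{15\zeta},\qquad p_1=\tfrac32q_1,\qquad p_3=\tfrac32\zeta^2q_3.$$
So $\bar p_1p_3-p_1\bar p_3=\frac9{10}\kappa z$. By (24), at $(\alpha,\kappa)=(1,0)$,
$$\partial_\kappa(v'Cv)=-\frac{6z}{25\zeta}>0.$$

Finally, let $\lambda_1$ be the first coordinate of $\lambda$. At $\kappa=0$, formula (15) gives
$$X_1=\tfrac12\lambda_1^2\Phi(\sigma_1),\qquad \zeta X_3-\alpha X_1=\tfrac12\alpha\lambda_1^2\,[\Phi(\sigma_3)-\Phi(\sigma_1)].$$
At $\alpha=1$ we have $\lambda_1=\frac52$, $\Phi(\frac15)=\frac{32}{125}$, $\Phi'(\frac15)=-\frac{36}{25}$ and $\partial_\alpha(\sigma_3-\sigma_1)>0$. So $X_1=\frac45$, and $s_1'Cv-v'Cs_1$ vanishes there with non-zero derivative in $\alpha$.

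*Step 4: choice of parameters.* By the implicit function theorem, there is a smooth function $\alpha(\kappa,\epsilon)$, with $\alpha(0,0)=1$, that makes $C$ symmetric. Along $\epsilon=0$, Step 3 gives
$$s_1'Cs_1=\tfrac45+O(\kappa),\qquad v'Cs_1=O(\kappa),\qquad v'Cv=\frac{6|z|}{25\zeta}\kappa+O(\kappa^2).$$
Hence $C$ is positive definite for small $\kappa>0$. For such a $\kappa$, it remains so for small $\epsilon>0$.

At $\kappa=\epsilon=0$ we have $Cv=0$ and $s_1'Cs_1=\frac45$, so this matrix tends to $\operatorname{diag}(\frac45,0)$ as $z\to0$. Choose first $|z|$, then $\kappa$, then $\epsilon$ small. Step 1 then applies, and the profile is an equilibrium. These choices also ensure $b=(3/\epsilon,\kappa)'>0$, $\alpha\zeta>1$ and $q>0$. The symmetric equilibrium exists by Proposition 2. $\square$

## 6 Numerical Example

The duopoly failure can be checked by hand. Let $K=1$, $\Gamma=1$, $b=504$ and $C=11/2$. Equation (5) holds at $u=10$, so the candidate design is $\sqrt{10}$. Against a rival with this design, Lemma 3 gives:

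| Own design | Revenue | Design cost | Profit |
|---|---|---|---|
| $\sqrt{10}$ | 9240 | 27.5 | 9212.5 |
| $10$ | $\approx9538.4$ | 275 | $\approx9263.4$ |

Both firms have positive prices and sales in both rows. The deviation pays, so by Proposition 1 this market has no symmetric equilibrium. With a third firm and the same parameters, Propositions 2 and 5 show that there is exactly one equilibrium, and it is symmetric.

## 7 Discussion and Conclusion

The symmetric design of Rodrigues (2026) is a global best response whenever a firm faces at least two rivals that use it. This requires no restriction on the number of attributes or on the common cost matrix beyond positive definiteness. In duopoly the first-order approach can mislead, and Proposition 3 identifies the intensities at which it can do so.

Uniqueness among all pure profiles needs further conditions. It holds with one attribute and at least three firms, and it holds with many firms. It can fail with three firms and two attributes, so horizontal differentiation does not require differences in costs.

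We have not determined whether asymmetric equilibria can exist when $K\ge2$ and $4\le N<\Xi^k$, and we have not computed the exponent $k$. Demand shocks, heterogeneous costs and mixed strategies are also outside our results.

## References

Barigozzi, F., and Ma, C. A. (2018). Product differentiation with multiple qualities. *International Journal of Industrial Organization*, 61, 380–412.

Choi, C. J., and Shin, H. S. (1992). A comment on a model of vertical product differentiation. *Journal of Industrial Economics*, 40(2), 229–231.

Häckner, J. (2000). A note on price and quantity competition in differentiated oligopolies. *Journal of Economic Theory*, 93(2), 233–239.

Lancaster, K. (1966). A new approach to consumer theory. *Journal of Political Economy*, 74, 132–157.

Miyashita, M. (2026). Characteristics design: A hedonic approach to optimal product differentiation. arXiv:2601.21573.

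Pellegrino, B. (2025). Product differentiation and oligopoly: A network approach. *American Economic Review*, 115(4), 1170–1225.

Rodrigues, A. (2026). Endogenous product design: A linear demand approach. arXiv:2602.02833.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3), 520–534.

Shaked, A., and Sutton, J. (1982). Relaxing price competition through product differentiation. *Review of Economic Studies*, 49(1), 3–13.

Ushchev, P., and Zenou, Y. (2018). Price competition in product variety networks. *Games and Economic Behavior*, 110, 226–247.

Voelkening, D. (2026). Product design in an hedonically differentiated duopoly. Working paper, as described in Rodrigues (2026) and Miyashita (2026).

## Appendix: Proofs

*Lemma 1.* The Woodbury formula gives $M^{-1}=I-SA^{-1}S'$, so $\Omega_{nn}=1-\ell_n$. The Sherman–Morrison formula gives $1-\ell_n=1/(1+h_n)$. By (1), $p_n=(1+h_n)q_n$.

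Put $\tilde\lambda=b-\Gamma S'q$. Then $p=\delta-Mq=S\tilde\lambda-q$, so $q_n=\theta_ns_n'\tilde\lambda$. Substituting this into the definition of $\tilde\lambda$ gives $B\tilde\lambda=\Gamma^{-1}b$, and hence $\tilde\lambda=\lambda$. The last formula follows from $B_n\lambda=\Gamma^{-1}b-q_ns_n$ and $(2+h_n)q_n=s_n'\lambda$. $\square$

*Lemma 2.* Let $W=M^{-1}$, $D=\Omega^{-1}$, $G=(M+D)^{-1}$ and $\Theta=\operatorname{diag}(\theta_j)$. Then $q=G\delta$ and $R_n=D_nq_n^2$. The Woodbury formula gives
$$G=\Theta-\Theta SB^{-1}S'\Theta,\qquad GS\Gamma=\Theta SB^{-1},\qquad WS\Gamma=SA^{-1}.$$
Since $D_n\theta_n=1-\theta_n$, it follows that
$$g_n=D_nG_{nn},\qquad e_{nj}=D_nD_jG_{nj}W_{nj}\quad(j\ne n),\qquad \frac{\partial R_n}{\partial\delta_n}=2g_nq_n.\tag{26}$$

Move $s_n$ in a direction $\xi$, and let dots denote derivatives. With $\iota_n$ the $n$-th unit vector,
$$\dot M=\iota_n(S\Gamma\xi)'+(S\Gamma\xi)\iota_n',\qquad \dot\delta-\dot Mq=\iota_n\lambda'\xi-q_nS\Gamma\xi,$$
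$$\dot D_j=D_j^2(W\dot MW)_{jj}=2D_j^2W_{jn}\,s_j'A^{-1}\xi.$$
Differentiating $(M+D)q=\delta$ gives
$$\dot q_n=G_{nn}\lambda'\xi-q_n\theta_ns_n'B^{-1}\xi-\sum_jG_{nj}q_j\dot D_j.$$
Substituting in $\dot R_n=q_n^2\dot D_n+2D_nq_n\dot q_n$ and using (26) yields (3).

For (4), multiply (3) by $s_n'$ and use
$$s_n'\lambda=p_n+q_n,\qquad p_n\ell_n=p_n-q_n,\qquad \theta_np_ns_n'B^{-1}s_n=p_n-g_n(p_n+q_n).\qquad\square$$

*Lemma 3.* Let firm $n$ choose $s=yd+z$, and put $x=y^2/\zeta^2$. Since $A_n=I+(a-1)dd'$,
$$1+h_n=\frac{\zeta^2(a+x)}a,\qquad d'A^{-1}d=\frac1a-\frac{y^2/a^2}{1+h_n}=\frac1{a+x}.$$
Each rival therefore has $\ell_j=u/(a+x)$ and $\theta_j=(a+x-u)/E(x)$. So $B_n$ is the identity on $d^\perp$ and has eigenvalue $J(x)/E(x)$ on $d$. It follows that
$$2+h_n+s'B_n^{-1}s=\zeta^2\left[2+\frac xa+\frac{xE}J\right]=\zeta^2\,\frac{(a+x)\Delta}{aJ}.$$
Lemma 1 now gives $R_n=(\beta yE+b'z\,J)^2/(\zeta^2Q)$, as claimed. The same identity shows that
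$$\frac{J^2}Q=\frac{1+x/a}{(2+x/a+xE/J)^2}\le\frac14.$$

At $x=u$ we have $E=2a+u$ and $\Delta=(1+a)(2a+u)$. These give the stated values of $\mathcal R$ and $\partial_w\mathcal R$. The value of $\partial_y\mathcal R$ follows from
$$\frac d{dx}\log\frac{xE^2}Q\bigg|_{x=u}=\frac a{u(a+u)}-\frac{2(a-1)}{(1+a)(2a+u)}=\frac P{u(a+u)(1+a)(2a+u)}.\qquad\square$$

*Lemma 4.* Write $J=J(u)=a(1+a)+u$, and note that
$$P=2a^2(1+a)+a(3-a)u-2(a-1)u^2.$$

(i) We have $F/H=P/[(a+u)(1+a)J]$ and $2(a+u)J-P=au(3a+1+2u)$. This proves (6). Hence $F/H<2/(1+a)<1$.

(ii) We have $F/H^2=P(1+a)(2a+u)/(2aJ^2)$ and
$$4aJ^2-P(1+a)(2a+u)=(a-1)u^2\,[a(5a+3)+2(1+a)u].$$
In the variables $m=1/(1+a)\le\frac12$ and $r=u/a$, this gives
$$H=\frac{2m(1+rm)}{(1+r)(2+r)},\qquad \Lambda=\frac{(1-2m)(5-2m+2r)\,r^2}{2(1+rm)^2}.$$
Thus $H$ increases in $m$ and decreases in $r$, while $\Lambda$ does the opposite. As $u$ grows, $m$ falls from $\frac12$ to $0$ and $r$ rises from $0$. This proves (ii).

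(iii) Treat $N\ge2$ as a real number. We have
$$N-1=\frac{1-2m}{(1-m)r}.$$
Hence $r<1/(N-1)\le1$, and so $\Lambda\le\frac72r^2\le\frac72(N-1)^{-2}$.

A level set of $H$ is a graph $m(r)$, whose slope we denote by $\dot m$. We have $\partial_m\log H\ge1/m$ and
$$0<-\partial_r\log H=\frac1{1+r}+\frac{1-2m}{(2+r)(1+rm)}\le\frac{2(1-m)}{1+r}.$$
Therefore $0<\dot m\le2m(1-m)/(1+r)<1$. In particular, $N$ decreases strictly with $r$ along the graph.

It remains to show that $\Lambda$ increases with $r$ on the part of the graph where $N\ge2$. The factor $5-2m+2r$ increases, because $\dot m<1$. Differentiating the other factors gives
$$\frac{d\log\Lambda}{dr}>\frac2{r(1+rm)}\left[1-\dot m\left(r^2+\frac{r(1+rm)}{1-2m}\right)\right].$$
Since $N\ge2$, we have $r/(1-2m)\le1/(1-m)$. The term subtracted in the bracket is therefore at most
$$\frac{2m(1-m)r^2+2m(1+rm)}{1+r}\le\frac{1+r/2+r^2/2}{1+r}<1.$$
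So $\Lambda$ increases with $r$, and hence decreases with $N$. $\square$
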